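# A SHORT PROOF OF THE GENERALIZED CONTROL LIMIT THEOREM FOR FINITE MARKOVIAN REPAIR SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite-state deteriorating system can be repaired to any better state after each inspection, and must be replaced when it fails. Suppose that deterioration is stochastically monotone, that costs increase with the state, and that repair costs increase no faster than operating costs. Douer and Yechiali proved that a generalized control limit rule is then optimal, for both discounted and average cost. We give a short proof, obtained by allowing the controller to *damage* the system free of charge. The value function of the relaxed problem is monotone by inspection, and this in turn shows that the added option is useless. One argument covers both criteria, with no induction on the horizon and no vanishing discount. We also show that the theorem does not extend to uncertain repairs with arbitrary outcome probabilities.

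Key Words: control limit rule, Markovian deterioration, free disposal, optimality equation

## 1. INTRODUCTION

A basic question in maintenance theory is whether one should intervene exactly when the state of a deteriorating system passes a threshold. When the only intervention is replacement, conditions for this were given by Derman [2], Kolesar [5] and Ross [11]. Douer and Yechiali [3, Theorem 2.1] extended the result to systems that can be repaired to any better state. Their proof shows by induction that the finite-horizon costs are monotone in the state, and deduces a threshold for each horizon. It then lets the horizon tend to infinity, and finally lets the discount factor tend to 1 along a subsequence.

The methods in use today (see Puterman [8] and Krishnamurthy [6]) follow the same plan. In their most compact form, one checks that the dynamic programming operator preserves the closed set of monotone functions, so that its fixed point lies in that set (Light [7], Sargent and Stachurski [12]). The average cost needs a further step, either a limit of discounted problems or an assumption on the chain structure. The usual unichain assumption does not hold in general for the repair model.

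In this paper we change the problem instead. We let the controller move the system to any working state, and we charge nothing for a move to a worse one. The current state then affects only the price of each move, and every price is nondecreasing in the state. Hence *every* solution of the optimality equation is monotone, and no property has to be carried through an iteration. Moreover, all states now have the same actions, which makes the equation easy to solve, with or without discounting. The theorem of [3] follows in a few lines, and two of its hypotheses are not needed.

The relaxation is an instance of *free disposal*, a familiar device in economics. Related relaxations appear in stochastic optimization, for example in Rigaut et al. [9], where monotonicity is a hypothesis. We have not found it used to prove a control limit theorem. Our other ingredients are known: solving an optimality equation by a fixed point theorem goes back at least to Bather [1] and Federgruen and Schweitzer [4], the verification argument is standard [8], and the final comparison of two states is that of [3].

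Section 2 presents the model and the proof, followed by a counterexample to the extension to uncertain repair stated in [3, Theorem 2.2]. The continuous state-space model of [3] is not considered.

## 2. DISCRETE STATE-SPACE

### The Model

The states are $0,1,\ldots,N$, where $0$ is new and $N\ge1$ is failed. At time $t=1,2,\ldots$ the controller observes the state $X_t=i$ and chooses the state $K_t=k$ in which the system will operate. For $i<N$ any $k\le i$ is *admissible*: $k=i$ means waiting, and $k<i$ is a repair. For $i=N$ only $k=0$ is admissible. The controller pays a price $c_{ik}\ge0$, with $c_{ii}=0$, and an operating cost $r_k\ge0$. The next observed state is $j$ with probability $p_{kj}$.

A policy $R$ may be randomized and may depend on the whole history. For $0<\alpha\le1$ put

$$
\phi_R(i,\alpha,T)=E_R\Big[\sum_{t=1}^{T}\alpha^{t-1}\big(c_{X_tK_t}+r_{K_t}\big)\,\Big|\,X_1=i\Big].
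$$

The two criteria are:

1. The discounted cost $\lim_{T\to\infty}\phi_R(i,\alpha,T)$, for a given $\alpha<1$.
2. The average cost $\liminf_{T\to\infty}\phi_R(i,1,T)/T$. We call this the case $\alpha=1$. (The proof works equally with $\limsup$.)

A policy is *optimal* if it minimizes the criterion for every initial state. A *generalized control limit rule* is a stationary non-randomized policy which, for some $i^*$, repairs in state $i$ if and only if $i\ge i^*$.

### Conditions

**Condition 2.1.** $c_{ik}\le c_{vk}$ for $k\le i<v<N$, and $c_{i0}\le c_{N0}$ for $i<N$.

**Condition 2.2.** $r_0\le r_1\le\cdots\le r_{N-1}$.

**Condition 2.3.** For each $m$, the tail $D_m(i)=\sum_{j\ge m}p_{ij}$ is nondecreasing in $i=0,\ldots,N-1$.

These are Conditions 2.1, 2.2 and 2.4 of [3]. As usual, Condition 2.3 is used through its consequence that, for nondecreasing $h$, the sum

$$
\sum_{j=0}^N p_{ij}h(j)=h(0)+\sum_{m=1}^{N}\big[h(m)-h(m-1)\big]D_m(i)
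$$

is nondecreasing in $i$.

### The Relaxed Problem

Now allow *every* choice $k\in\{0,\ldots,N-1\}$ in *every* state, with the same $r_k$ and $p_{kj}$. Let $C$ be the largest of the original prices, and price the new choices by

$$
c_{ik}=0\quad(i<k<N),\qquad\qquad c_{Nk}=C\quad(0<k<N).
$$

By Condition 2.1, for each $k$,

$$
0=c_{0k}\le c_{1k}\le\cdots\le c_{Nk}\le C. \tag{2.1}
$$

The following standard lemma uses only the bounds $0\le c_{ik}\le C$, and none of the order structure.

**Lemma 2.1.** *Let $0<\alpha\le1$. There exist a number $g$ and a function $h$ such that, for $0\le i\le N$,*

$$
g+h(i)=\min_{0\le k<N}\{c_{ik}+w(k)\},\qquad\text{where}\quad w(k)=r_k+\alpha\sum_{j=0}^Np_{kj}h(j). \tag{2.2}
$$

*Any stationary rule that chooses a minimizing $k$ in each state is optimal for the relaxed problem.*

**Proof:** The map that sends $h$ to the vector with coordinates $\min_k\{c_{ik}+w(k)\}-\min_k w(k)$ is continuous and takes the cube $[0,C]^{N+1}$ into itself. By Brouwer's theorem it has a fixed point, which solves (2.2) with $g=\min_k w(k)$.

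Under any policy, (2.2) gives $E[c_{X_tK_t}+r_{K_t}]\ge g+Eh(X_t)-\alpha Eh(X_{t+1})$. Multiplying by $\alpha^{t-1}$ and summing, we get

$$
\phi_R(i,\alpha,T)\ge g\sum_{t=1}^T\alpha^{t-1}+h(i)-\alpha^TE_R\,h(X_{T+1}), \tag{2.3}
$$

with equality for a minimizing rule. Let $T\to\infty$, after dividing by $T$ if $\alpha=1$. The last term vanishes, and what remains on the right does not depend on $R$. Q.E.D.

### Optimality of a Generalized Control Limit Rule

**Theorem 2.1** (Douer and Yechiali [3]). *Assume Conditions 2.1–2.3, and suppose that*

$$
c_{vk}-c_{ik}\le r_v-r_i\qquad\text{for all } k<i<v<N. \tag{2.4}
$$

*Then for each discount factor $0<\alpha<1$, and for the average cost, some generalized control limit rule is optimal among all policies of the original problem.*

**Proof:** Fix $0<\alpha\le1$ and take a solution of (2.2). By (2.1), $g+h$ is a minimum of nondecreasing functions of $i$, so $h$ is nondecreasing. Conditions 2.3 and 2.2 then give

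$$
w(v)-w(i)\ge r_v-r_i\ge0\qquad(i<v<N). \tag{2.5}
$$

Let $k_i$ be the *smallest* minimizer in (2.2) at state $i$.

1. *The choice $k_i$ is admissible.* In a state $i<N$, a choice $k>i$ gives $w(k)\ge w(i)$, so it is no better than $i$. In state $N$, a choice $k>0$ gives $C+w(k)\ge c_{N0}+w(0)$, so it is no better than $0$. The rule $i\mapsto k_i$ is therefore a policy of the original problem. By Lemma 2.1 it is optimal even in the relaxed problem, and hence in the original one.

2. *The rule has a control limit.* Suppose that $k=k_i<i<v<N$. Then $c_{ik}+w(k)\le w(i)$. By (2.4) and (2.5), $c_{vk}-c_{ik}\le w(v)-w(i)$. Adding these gives $c_{vk}+w(k)\le w(v)$. So in state $v$ the choice $k$ is at least as good as waiting, and $k_v<v$. Since also $k_N=0<N$, the rule repairs in exactly the states $i\ge i^*$, where $i^*=\min\{i:k_i<i\}$. Q.E.D.

**Remarks.**

1. Two further assumptions are made in [3]: that $c_{ik}+r_k\ge r_i$ for $k<i<N$, and that the uncontrolled system can reach failure from every state. Neither was used above.

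2. Brouwer's theorem (a continuous map of a cube into itself has a fixed point) is only a convenience, and can be replaced by the usual argument of Ross [10]. For $\alpha<1$ the right side of (2.2) is a contraction in $h$. If $\phi$ is its fixed point, then $h=\phi-\phi(0)$ and $g=(1-\alpha)\phi(0)$ solve (2.2). Taking $i=0$ gives $g=\min_k w(k)$, so $0\le h\le C$ and $0\le g\le r_0+C$. Any limit point of $(g,h)$ as $\alpha\to1$ solves (2.2) for $\alpha=1$. The proof of Theorem 2.1 is unaffected, since it applies to every solution.

### Uncertain Repair

Suppose now that a repair aimed at $k$ costs $c_{ik}$ but leaves the system in state $v$ with probability $q_{kv}$. Theorem 2.2 of [3] asserts that Theorem 2.1 remains true for arbitrary $q_{kv}$. The argument given there compares a repair from $i+1$ aimed at $i$ with waiting in $i$, but these two actions need no longer have the same outcome. In fact the assertion fails.

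**Example.** Let $N=4$, and let

$$
p_{00}=\tfrac12,\quad p_{01}=p_{02}=\tfrac14,\quad p_{12}=p_{23}=p_{34}=1,\qquad r_0=0,\quad r_1=r_2=r_3=1.
$$

Every repair or replacement costs $1$, except that $c_{32}=0$. Let $q_{00}=q_{11}=q_{20}=1$, so that a repair aimed at $2$ produces a new system. Conditions 2.1–2.3, inequality (2.4) and the two assumptions in Remark 1 all hold.

For $0<\alpha\le1$ put $g=2\alpha/(4+\alpha)$ and $h=(0,\,1,\,1-g,\,0,\,1)$. The function $w$ defined in (2.2) is then $w=(g,\ 1+\alpha(1-g),\ 1,\ 1+\alpha)$. Waiting in $i$ has value $w(i)$, and aiming at $k$ has value $c_{ik}+\sum_v q_{kv}w(v)$. The values of the admissible actions are:

| state | wait | aim at 0 | aim at 1 | aim at 2 |
|---|---|---|---|---|
| 0 | $\boxed{g}$ | | | |
| 1 | $1+\alpha(1-g)$ | $\boxed{1+g}$ | | |
| 2 | $\boxed{1}$ | $1+g$ | $1+w(1)$ | |
| 3 | $1+\alpha$ | $1+g$ | $1+w(1)$ | $\boxed{g}$ |
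| 4 | | $\boxed{1+g}$ | | |

Since $0<g<\alpha(1-g)$, the boxed entry is the unique minimum in each row, and it equals $g+h(i)$. By the summation leading to (2.3), the boxed rule $R^*$ is optimal. The same summation shows that the excess cost of any other stationary rule is the expected discounted sum, or long-run average, of the amounts by which its actions miss the row minima.

The rule $R^*$ repairs in state 1 and waits in state 2. Every generalized control limit rule $R$ therefore differs from it in one of these two states. Started in that state, $R$ has strictly larger discounted cost.

For the average cost, note that under $R^*$ both 1 and 2 are reachable from every state. A recurrent class of $R$ on which $R$ agreed with $R^*$ would thus contain both states, which is impossible. So $R$ misses the minimum with positive long-run frequency, and its average cost is strictly larger as well. Hence no generalized control limit rule is optimal for either criterion.

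## REFERENCES

[1] J. Bather, Optimal decision procedures for finite Markov chains, Part II, *Adv. Appl. Prob.* **5** (1973) 521-540.

[2] C. Derman, On optimal replacement rules when changes of state are Markovian. In: *Mathematical Optimization Techniques* (R. Bellman, Ed.), University of California Press, 1963, 201-210.

[3] N. Douer and U. Yechiali, Optimal repair and replacement in Markovian systems, *Stochastic Models* **10** (1994) 253-270.

[4] A. Federgruen and P.J. Schweitzer, A fixed point approach to undiscounted Markov renewal programs, *SIAM J. Algebraic Discrete Methods* **5** (1984) 539-550.

[5] P. Kolesar, Minimum cost replacement under Markovian deterioration, *Management Science* **12** (1966) 694-706.

[6] V. Krishnamurthy, Interval dominance based structural results for Markov decision process, arXiv:2203.10618.

[7] B. Light, The principle of optimality in dynamic programming: a pedagogical note, arXiv:2302.08467.

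[8] M.L. Puterman, *Markov Decision Processes*, John Wiley & Sons, New York, 1994.

[9] T. Rigaut, P. Carpentier, J.-P. Chancelier and M. De Lara, Decomposition methods for dynamically monotone two-time-scale stochastic optimization problems, arXiv:2303.03985.

[10] S.M. Ross, Arbitrary state Markovian decision processes, *Ann. Math. Statist.* **39** (1968) 2118-2122.

[11] S.M. Ross, A Markovian replacement model with a generalization to include stocking, *Management Science* **15** (1969) 702-715.

[12] T.J. Sargent and J. Stachurski, *Dynamic Programming: Finite States*, arXiv:2401.10473.
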